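\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\oa}{\overline a}
\newcommand{\oA}{\overline A}
\newcommand{\oX}{\overline X}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}

\title{\Large\textbf{Rank trimming across counterfactual worlds:\\ longitudinal positivity violations need not accumulate}}
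\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a longitudinal study, a small risk of a positivity violation at each visit can eventually affect most subjects. We ask how closely the data can still determine some weighted average of the individual effects of one regime against another, and we answer exactly. Suppose the outcome lies in $[0,1]$, there are $T$ follow-up visits, and a violation occurs at each with conditional probability at most $\varepsilon$. Under sequential randomization alone, the best worst-case error of an identified functional is $1/\lceil 1/c\rceil$, where $c=1-(1-\varepsilon)^T$ is the cumulative risk. If the structural errors are also independent over time, it is $1/\lceil 1/\varepsilon\rceil$ at every horizon. Weighting on covariates or propensity scores cannot remove the dependence on $T$. We remove it with rank-trimmed effects, which trim on prognostic rank at each visit. They are defined from single-world distributions, yet they equal cumulative cross-world weighted effects. When the weights are capped at $M$, their error $\varepsilon/(1-M^{-1/T})$ is optimal, with an asymptotically sharp constant. We derive their sharp identified set and show that it shrinks to a point as visits become frequent. We also give a doubly robust-style estimator and finite-sample minimax bounds.
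\end{abstract}

\section{Introduction}

Positivity fails when some subjects could never be observed under a treatment of interest. With a single timepoint, one can trim or down-weight those subjects \citep{crump,li}. The resulting estimand is identified and is a non-negatively weighted average of individual effects. It is therefore zero if treatment affects no one, positive if treatment helps everyone, and equal to the effect if the effect is constant. With many timepoints this remedy breaks down. Whether a subject meets a violation depends on earlier treatment, so trimming removes different people under different regimes.

Existing methods respond in three ways. Incremental interventions, modified treatment policies and flip interventions replace the regimes by ones the data support \citep{kennedy,diaz,flip}. Their contrasts can be non-zero when the two original regimes give everyone the same outcome. Longitudinal overlap weighting stabilizes estimation but retains positivity as an assumption \citep{hess}. Partial identification keeps the regimes and bounds the unsupported outcomes \citep{manski,susmann,koo}. Without extrapolation, the width of such bounds is proportional to the unsupported share of the population, and this share accumulates over time. Once it reaches one half under each regime, the bounds on the average effect always contain zero.

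\citet{source} formulated the missing goal: a \emph{mechanism-relevant} estimand, which averages the individual differences $\Delta=Y(\oa)-Y(\oa')$ between two fixed regimes and is identified without positivity. They proposed weighting $\Delta$ by a cumulative product of functions of the propensity scores in both counterfactual worlds. Their identification formula does not hold in general (Remark~\ref{rem:source}). This leaves open whether any estimand achieves their goal.

\subsection{Our contributions}

We determine how close an identified functional can come, in the worst case, to a weighted average of $\Delta$. Table~\ref{tab:main} gives the answer. Under the causal assumption of \citet{source}, the error is governed by the \emph{cumulative} risk of a violation. With independent structural errors, as in \citet{pearl}, it is governed by the \emph{per-visit} risk, even if almost every subject eventually meets a violation. We need no monotonicity, no common support of covariates, no smoothness, and no model for the unsupported outcomes.

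\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Causal assumptions & Functionals allowed & Best error & $\varepsilon=0.02$, $T=100$\\
\midrule
Sequential randomization & all & $1/\lceil 1/c\rceil$ & $0.50$\\
\quad and independent errors & covariate weighting & $\ge c$ & $\ge 0.86$\\
\quad and independent errors & all & $1/\lceil 1/\varepsilon\rceil$ & $0.02$\\
\bottomrule
\end{tabular}
\caption{Worst-case distance to a weighted average of individual effects (Theorem~\ref{thm:gap} and Proposition~\ref{prop:linear}). The per-visit risk is $\varepsilon$, and $c=1-(1-\varepsilon)^T$.}
\label{tab:main}
\end{table}

The positive result comes from a new estimand, the \emph{rank-trimmed effect}. In the sequential regression form of the g-formula, we replace each mean over the next covariate by a trimmed mean. We then average over the position of the trimming window. Violations at one visit move ranks by at most $\varepsilon$, so shifting the window by $\varepsilon$ compensates for them. One shift compensates at all visits simultaneously, and it barely changes the average over positions.

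The gain is paid for with larger weights, and we determine the price. If weights may not exceed $M$, the best error has order $1\wedge\varepsilon(1+T/\log M)$, and rank trimming attains it. With $n$ observations there is a worst-case lower bound of the same form, with $n$ in place of $M$. When prognosis changes gradually between frequent visits, bounded weights already give point identification in the limit.

Several ingredients are known. Shifting quantiles to absorb contamination is due to \citet{hm}, and trimming to handle selection to \citet{lee}. \citet{zaidi} detect individual effects among always-survivors from randomization alone, and \citet{ohnishi} gives trimming bounds for two treatment periods under latent confounding. Nested risk measures and recursive quantiles come from decision theory \citep{rusz,dcg}. \citet{dawid} show that intermediate variables can tighten bounds on individual-level causation. To our knowledge, the horizon-free bound, the estimand behind it, and the exact values in Table~\ref{tab:main} are new.

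\subsection{Structure of the paper}

We state the model in Section~\ref{sec:setup} and define the estimand in Section~\ref{sec:effect}. Section~\ref{sec:id} derives its identified set, and Section~\ref{sec:opt} proves optimality among all identified functionals. Estimation is treated in Section~\ref{sec:est} and limitations in Section~\ref{sec:disc}. The appendix contains the proofs.

\subsection{Mathematical notation}

For a random variable $\xi$ with distribution function $F$, let $q_s(\xi)=\inf\{y:F(y)\ge s\}$. Its \emph{rank} is $\rk(\xi)=F(\xi-)+\zeta\{F(\xi)-F(\xi-)\}$, where $\zeta$ is an independent uniform variable that breaks ties. The rank is uniform on $(0,1)$, and $\xi=q_{\rk(\xi)}(\xi)$ almost surely \citep{rusch}. We write $\TV(P,Q)=\sup_B|P(B)-Q(B)|$, $|I|$ for the length of an interval, and $\P_n$ for a sample average. Minimum, maximum and positive part are denoted by $\wedge$, $\vee$ and $(\cdot)_+$.

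\section{Setup for longitudinal data}\label{sec:setup}

We observe independent copies of $Z=(X_0,A_0,\dots,X_T,A_T,Y)$, with covariates $X_t\in\mathbb R^d$, binary treatments $A_t$, and $T\ge1$ follow-up visits. Overlines denote histories, and $H_t=(\oX_t,\oA_{t-1})$. The data come from a nonparametric structural equation model
\[
X_t=f_{X,t}(A_{t-1},H_{t-1},U_{X,t}),\qquad A_t=f_{A,t}(H_t,U_{A,t}),\qquad Y=f_Y(A_T,H_T,U_Y),
\]
in which $f_Y$ takes values in $[0,1]$. We compare regimes $\oa=(a_0,\dots,a_T)$ and $\oa'$ with $a_0\ne a_0'$. Enforcing $\oa$ produces counterfactuals $\oX_t(\oa)$ and $Y(\oa)$. Let
\[
\Delta=Y(\oa)-Y(\oa'),\qquad \F_t=\sigma\{\oX_t(\oa),\oX_t(\oa')\}.
\]
Define the propensity score and the support indicator by
\[
\pi_t(\oX_t)=\P(A_t=a_t\mid \oX_t,\oA_{t-1}=\oa_{t-1}),\qquad S_t=\one(\pi_s>0\text{ for all }s\le t).
\]
Primes denote the same objects for $\oa'$. In counterfactual expressions, unprimed functions of the covariates are evaluated along $\oX_T(\oa)$ and primed ones along $\oX_T(\oa')$.

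\subsection{Causal assumptions}

\begin{assumption}[Strong sequential randomization]\label{as:seq}
For every $t$, $U_{A,t}$ is independent of $\{(U_{X,s},U_{A,s})_{s>t},U_Y\}$ given $H_t$.
\end{assumption}

\begin{assumption}[Independent errors]\label{as:ind}
$U_{X,0},\dots,U_{X,T},U_Y$ are mutually independent.
\end{assumption}

\begin{assumption}[Per-visit risk]\label{as:risk}
For a given $\varepsilon\in(0,1)$, we have $S_0=1$ and $\P(S_{t+1}=0\mid\oX_t,\oA_t=\oa_t)\le\varepsilon$ on $\{S_t=1\}$ for all $t<T$. The same holds for $\oa'$.
\end{assumption}

Assumption~\ref{as:seq} is that of \citet{source}. It and Assumption~\ref{as:ind} both hold when all errors are independent. Assumption~\ref{as:ind} rules out unmeasured common causes of covariates at different visits, and of covariates and the outcome. It is a cross-world assumption in the sense of \citet{rr}. It allows any dependence between the two worlds within a visit, since they share an error. We use only the following consequence, with $X_{T+1}=Y$:
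\begin{equation}\label{eq:bicausal}
\text{the law of $X_{t+1}(\oa)$ given $\F_t$ equals its law given $\oX_t(\oa)$, and likewise for $\oa'$.}
\end{equation}
This holds because the error at visit $t+1$ is independent of $\F_t$. In transport theory such a coupling is called bicausal \citep{backhoff}.

Assumption~\ref{as:risk} concerns only the observed distribution. Its baseline part can be arranged by ordinary trimming on $X_0$. It permits a fraction $c=1-(1-\varepsilon)^T$ of subjects to lose support under each regime.

\begin{remark}\label{rem:smaller}
One may replace $S_t$ by any indicators of the covariate history with $S_t\le S_{t-1}\one(\pi_t>0)$. All our guarantees persist, apart from the sharpness claim in Theorem~\ref{thm:id}. Thus small propensity scores can be counted as violations. So can histories at high risk of a violation, provided they are themselves entered rarely.
\end{remark}

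\section{Rank-trimmed treatment effects}\label{sec:effect}

Fix a trimming fraction $\alpha\in(0,1)$ and let $\kappa=1-\alpha$. For $u\in[0,\alpha]$, the trimmed mean
\[
\tau_u(\xi)=\frac1\kappa\int_u^{u+\kappa}q_s(\xi)\,ds
\]
discards mass $u$ from the bottom of the distribution and $\alpha-u$ from the top. We write $\tau_u(\xi\mid\cdot)$ for its conditional version. Define the \emph{prognosis} under $\oa$ recursively by
\begin{equation}\label{eq:V}
V_T^u=\E\{Y(\oa)\mid\oX_T(\oa)\},\qquad V_t^u=\tau_u\{V_{t+1}^u\mid\oX_t(\oa)\}\quad(t<T).
\end{equation}
Fix $\beta\in[0,\alpha/2)$ and let $I=[\beta,\alpha-\beta]$. The \emph{rank-trimmed effect} is
\begin{equation}\label{eq:psi}
\psi=\theta(\oa)-\theta(\oa'),\qquad \theta(\oa)=\frac1{|I|}\int_I\E(V_0^u)\,du .
\end{equation}
Without trimming, \eqref{eq:V} is an iterated expectation and $\psi$ is the average effect.

Although $\theta$ is nonlinear, $\psi$ is exactly a weighted average of $\Delta$. Let $\rk_t^{u,\lambda}$ be the rank of $\lambda V_t^u+(1-\lambda)V_t^{\prime u}$ in its conditional distribution given $\F_{t-1}$, and put
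\[
\omega_t^u=\frac1\kappa\int_0^1\P\big(u<\rk_t^{u,\lambda}\le u+\kappa\mid\F_t\big)\,d\lambda .
\]
This weight is largest for subjects whose prognosis is unexceptional under every blend of the two worlds.

\begin{theorem}[Cumulative cross-world weights]\label{thm:rep}
Under Assumption~\ref{as:ind},
\[
\psi=\E\big[W\{Y(\oa)-Y(\oa')\}\big],\qquad W=\frac1{|I|}\int_I\prod_{t=1}^T\omega_t^u\,du,
\]
where $0\le W\le\kappa^{-T}$ and $\E(W\mid X_0)=1$.
\end{theorem}

\subsection{Benefits and drawbacks}

By Theorem~\ref{thm:rep}, $\psi$ preserves the sharp null, a common sign, and a constant effect. The weighted population has the same baseline distribution as the original one. Moreover, $\theta(\oa)$ depends only on the law of $\{\oX_T(\oa),Y(\oa)\}$. A two-arm trial that enforced the regimes could therefore verify the value of $\psi$, as it could a quantile treatment effect.

There are also drawbacks. The weights are not identified, and they can concentrate on few subjects when $\alpha T$ is large. The estimand depends on which covariates are recorded. Its interpretation as a weighted effect uses Assumption~\ref{as:ind} even when positivity holds.

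The next result shows that small departures from \eqref{eq:bicausal} do not accumulate over visits. It also shows that the weights can be confined to subjects who stay supported under both regimes, the population targeted by \citet{source}.

\begin{proposition}\label{prop:robust}
\begin{enumerate}[(a)]
\item In place of Assumption~\ref{as:ind}, suppose the two laws in \eqref{eq:bicausal} are almost surely within $\eta$ in total variation, for all $t\le T$ and both regimes. Then $|\psi-\E(W\Delta)|\le2\eta/|I|+2\eta$ for some $0\le W\le\kappa^{-T}$ with $\E W=1$.
\item Under Assumptions~\ref{as:seq}--\ref{as:risk} with $\varepsilon<1/2$, we have $|\psi-\E(W\Delta)|\le4\varepsilon/|I|$ for some $0\le W\le S_TS_T'\{\kappa(1-2\varepsilon)\}^{-T}$ with $\E W=1$.
\end{enumerate}
\end{proposition}

\section{Identification}\label{sec:id}

We first record what the data identify on supported histories. Let $K_t$ be the law of $X_{t+1}$ given $\oX_t$ and $\oA_t=\oa_t$, and let $\mu=\E(Y\mid\oX_T,\oA_T=\oa)$.

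\begin{lemma}\label{lem:id}
Under Assumption~\ref{as:seq}, every bounded function $f$ of $\{\oX_T(\oa),Y(\oa)\}$ satisfies $\E\{f\,\one(\oA_t=\oa_t)\}=\E(f\prod_{s\le t}\pi_s)$. Consequently, $K_t$ is the law of $X_{t+1}(\oa)$ given $\oX_t(\oa)$ on $\{S_t=1\}$, and $V_T^u=\mu$ on $\{S_T=1\}$.
\end{lemma}

Giving unsupported histories the worst or the best outcome yields two identified recursions:
\begin{equation}\label{eq:LR}
\begin{aligned}
L_T^u&=S_T\mu, & L_t^u&=S_t\,\tau_u(L_{t+1}^u\mid\oX_t,\oA_t=\oa_t),\\
R_T^u&=1-S_T+S_T\mu,\qquad & R_t^u&=1-S_t+S_t\,\tau_u(R_{t+1}^u\mid\oX_t,\oA_t=\oa_t).
\end{aligned}
\end{equation}
Define $\theta_L$ and $\theta_R$ as in \eqref{eq:psi}, with $L$ and $R$ in place of $V$. Let $\psi_L=\theta_L(\oa)-\theta_R(\oa')$ and $\psi_R=\theta_R(\oa)-\theta_L(\oa')$.

\begin{theorem}[Violations do not accumulate]\label{thm:id}
Under Assumption~\ref{as:seq}, with or without Assumption~\ref{as:ind}, the sharp identified set for $\psi$ is $[\psi_L,\psi_R]$. If Assumption~\ref{as:risk} holds, then for every $T$,
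\[
\psi_R-\psi_L\le\frac{2\varepsilon}{|I|}.
\]
\end{theorem}

The width bound follows from the interlacing inequality
\begin{equation}\label{eq:interlace}
R_t^u\le L_t^{u+\varepsilon}\quad\text{on }\{S_t=1\},\qquad 0\le u\le\alpha-\varepsilon .
\end{equation}
The best case for one window lies below the worst case for a slightly higher window, and the required shift does not grow as the recursion proceeds. The bounds for a particular $u$ can be far apart. They cannot be far apart for many $u$, because the intervals for $u,u+\varepsilon,u+2\varepsilon,\dots$ are stacked inside $[0,1]$.

Under all three assumptions, the midpoint of $[\psi_L,\psi_R]$ is thus an identified number within $\varepsilon/|I|$ of a weighted average of individual effects. The point of the interval nearest zero preserves the sharp null exactly. It is positive whenever $\Delta>2\varepsilon/|I|$ almost surely.

\subsection{Frequent visits}

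Theorem~\ref{thm:id} gives point identification in any limit with $\varepsilon/|I|\to0$, with no regularity conditions. If prognosis changes gradually, much lighter trimming suffices and the limit has a familiar form. On supported histories, let
\[
m_T=\mu,\qquad m_t=\E(m_{t+1}\mid\oX_t,\oA_t=\oa_t,S_{t+1}=1),\qquad\psi^*=\E(m_0-m_0').
\]
This is the g-formula that treats a violation as censoring. With $0/0=0$, also let
\begin{equation}\label{eq:Wstar}
W^*=\prod_{t=1}^T\frac{S_tS_t'}{\P(S_tS_t'=1\mid\F_{t-1})}.
\end{equation}
These are the trimming weights of \citet{source}, normalized separately at each visit.

\begin{theorem}[Gradual prognosis]\label{thm:gradual}
Suppose Assumptions~\ref{as:seq}--\ref{as:risk} hold with $\varepsilon\le1/8$, and take $\alpha=4\varepsilon$ and $\beta=\varepsilon$. Suppose $|m_{t+1}-m_t|\le\delta$ on $\{S_{t+1}=1\}$ for all $t<T$, and likewise for $\oa'$. Then $\E W^*=1$,
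\[
|\psi_L-\psi^*|\vee|\psi_R-\psi^*|\le16T\varepsilon\delta,\qquad\text{and}\qquad|\E(W^*\Delta)-\psi^*|\le3T\varepsilon\delta .
\]
\end{theorem}

For example, divide a fixed study period into $T$ visits, so that $\varepsilon=\Lambda/T$. If prognosis moves like a scaled random walk with bounded steps, then $\delta$ and both errors have order $T^{-1/2}$. The weights $W$ and $W^*$ stay bounded as $T$ grows, although a fraction of about $1-e^{-\Lambda}$ of subjects may lose support. Related links between survival weighting and principal strata in structural models appear in \citet{tt12} and \citet{tt14}.

\section{Optimality}\label{sec:opt}

We now compare rank trimming with all other methods. For a structural model and a cap $M\in[1,\infty]$, let
\[
\W_M=\{\E(W\Delta):0\le W\le M,\ \E W=1\}.
\]
The weights may depend on anything, including counterfactuals. The closure of $\W_\infty$ is the interval from the essential infimum to the essential supremum of $\Delta$. Define the \emph{identification gap}
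\[
G(M)=\inf_\Psi\ \sup\ \dist\{\Psi(\P_Z),\W_M\},
\]
where $\Psi$ ranges over all functionals of the observed law $\P_Z$. For $G_{\rm seq}$, the supremum is over all models satisfying Assumptions~\ref{as:seq} and~\ref{as:risk}. For $G_{\rm ind}$, it is over those that also satisfy Assumption~\ref{as:ind}.

\begin{theorem}[The identification gap]\label{thm:gap}
Let $T\ge1$, $\varepsilon\in(0,1)$ and $c=1-(1-\varepsilon)^T$.
\begin{enumerate}[(a)]
\item $G_{\rm seq}(\infty)=1/\lceil1/c\rceil$.
\item $G_{\rm ind}(\infty)=1/\lceil1/\varepsilon\rceil$.
\item For $2\le M<\infty$, let $\Gamma=\varepsilon/(1-M^{-1/T})$. Then
\[
\tfrac16(1\wedge\Gamma)\le G_{\rm ind}(M)\le1\wedge\Gamma,
\]
and $G_{\rm ind}(M)/\Gamma\to1$ along any sequence of $(T,\varepsilon,M)$ with $M\to\infty$ and $\Gamma\to0$. The midpoint of $[\psi_L,\psi_R]$, with $\kappa=M^{-1/T}$ and $\beta=0$, has error at most $\Gamma$.
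\end{enumerate}
\end{theorem}

The midpoint of the worst-case bounds on the average effect has error at most $c$. Part (a) therefore says that, under sequential randomization alone, no reweighting improves on it by more than a factor of two. Part (b) says that independent errors make $T$ visits exactly as hard as one. In both parts the lower bound uses constant effects, so no choice of target population avoids it. In part (c), $\Gamma$ is within a factor of two of $\varepsilon(1+T/\log M)$.

Rank trimming uses the outcome regression to decide whom to trim. Some use of the outcome distribution is necessary.

\begin{proposition}[Covariate weighting accumulates error]\label{prop:linear}
There is a law of $(\oX_T,\oA_T)$ with the following property. Let $w,w'$ be any functions of $\oX_T$ with $\E\{w\one(\oA_T=\oa)\}=\E\{w'\one(\oA_T=\oa')\}=1$. Then some model with this law satisfies Assumptions~\ref{as:seq}--\ref{as:risk} and $\Delta\equiv0$, while
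\[
\E\{Yw\one(\oA_T=\oa)\}-\E\{Yw'\one(\oA_T=\oa')\}\ge c .
\]
\end{proposition}

The weights here may be built from any propensity scores and covariate densities.

\begin{remark}\label{rem:source}
These lower bounds conflict with Theorem~1 of \citet{source}. Its proof evaluates $\pi_t'$ along $\oX_t(\oa)$, whereas the estimand evaluates it along $\oX_t(\oa')$. For a counterexample, take $z_t=1/2$ and $\varepsilon\le1/2$ in the proof of Proposition~\ref{prop:linear}, with weights $\one(\pi_t>0)\one(\pi_t'>0)$. The covariate transitions are the same under both regimes, and their estimand is zero because $\Delta\equiv0$. Their formula equals $(1-\varepsilon)^T-(1-2\varepsilon)^T>0$.
\end{remark}

\section{Estimation}\label{sec:est}

In this section the support indicators are known, for example from clinical rules or by the choice allowed in Remark~\ref{rem:smaller}. We have a training sample and an evaluation sample, each of size $n$. It suffices to estimate $\theta_L(\oa)$, because $\theta_R$ for the outcome $Y$ is one minus $\theta_L$ for the outcome $1-Y$.

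\subsection{Influence function}

Let $\beta>0$. On $\{S_t=1\}$, let $\nu_t^u=(\nu_{t,1}^u,\nu_{t,2}^u)$ be the quantiles of $L_{t+1}^u$ under $K_t$ at levels $u$ and $u+\kappa$. Define
\begin{align*}
g_u(y;\nu)&=\kappa^{-1}\{(1-u)\nu_1+(y-\nu_1)_+-(1-u-\kappa)\nu_2-(y-\nu_2)_+\},\\
\dot g(y;\nu)&=\kappa^{-1}\{\one(y>\nu_1)-\one(y>\nu_2)\}.
\end{align*}
Set $D_{t+1}^u=g_u(L_{t+1}^u;\nu_t^u)$ for $t<T$, and $D_{T+1}^u=Y$. Since $\int_v^1q_s(\xi)ds=(1-v)q_v(\xi)+\E\{\xi-q_v(\xi)\}_+$, the regression of $D_{t+1}^u$ on $\oX_t$ among those with $\oA_t=\oa_t$ equals $L_t^u$ on $\{S_t=1\}$. This identity \citep{ru} is used in the same way for sensitivity analysis by \citet{dorn} and \citet{bz}. With $r_t=S_t\one(A_t=a_t)/\pi_t$, our uncentered influence function is
\[
\varphi(Z)=\frac1{|I|}\int_I\Big[L_0^u+\sum_{t=0}^T\Big\{\prod_{s=0}^tr_s\prod_{s=1}^t\dot g(L_s^u;\nu_{s-1}^u)\Big\}(D_{t+1}^u-L_t^u)\Big]du .
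\]
It involves no covariate density ratio.

\subsection{Doubly robust-style estimator and convergence guarantees}

\begin{algorithm}\label{alg}
In the training sample, estimate $\pi_t$ and $\mu$, and set $\widehat L_T^u=S_T\widehat\mu$. Then, for $t=T-1,\dots,0$ and $u\in I$, use the subjects with $\oA_t=\oa_t$ and $S_t=1$ to:
\begin{enumerate}
\item obtain $\widehat\nu_t^u$ by quantile regression of $\widehat L_{t+1}^u$ on $\oX_t$;
\item obtain $\widehat L_t^u$ by regressing $g_u(\widehat L_{t+1}^u;\widehat\nu_t^u)$ on $\oX_t$, and set it to zero where $S_t=0$.
\end{enumerate}
Keep all estimates in $[0,1]$. Return $\widehat\theta_L=\P_n\widehat\varphi$, computed in the evaluation sample.
\end{algorithm}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Fix $T$, $\alpha$ and $\beta>0$. Suppose Assumption~\ref{as:seq} holds and:
\begin{enumerate}[(i)]
\item $\pi_t$ and $\widehat\pi_t$ are bounded away from zero on $\{S_t=1\}$;
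\item $K_t(|L_{t+1}^u-\nu_{t,j}^u|\le x)\le Cx$ on $\{S_t=1\}$, for a constant $C$ and all $x\ge0$, $t<T$, $u\in I$ and $j=1,2$;
\item the largest error $e_n$ of $\widehat L_t^u$ and $\widehat\nu_{t,j}^u$, over $t,u,j$ and supported histories, is $o_\P(n^{-1/4})$;
\item $\|S_t(\widehat\pi_t-\pi_t)\|=o_\P(n^{-1/4})$ for all $t$, in the $L_2$ norm of the law of $\oX_t(\oa)$.
\end{enumerate}
Then $\widehat\theta_L-\theta_L=(\P_n-\P)\varphi+o_\P(n^{-1/2})$, and $\widehat\varphi\to\varphi$ in $L_2(\P)$ in probability.
\end{theorem}

Condition (ii) holds under Assumption~\ref{as:risk} if $\beta>\varepsilon$ and $L_{t+1}^u$ has a uniformly bounded conditional density on $\{S_{t+1}=1\}$. When the conditions hold for all four bounds, $\widehat\psi_L$ and $\widehat\psi_R$ are jointly asymptotically normal. If their variances are positive, moving each outward by $1.96$ standard errors gives an asymptotically valid 95\% interval for $\psi$.

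The constants in Theorem~\ref{thm:clt} can grow with $\kappa^{-T}$. Our last result shows how far the horizon-free gap can be approached at a given sample size.

\begin{theorem}[Finite-sample minimax bounds]\label{thm:minimax}
Let $n\ge2$ and consider models satisfying Assumptions~\ref{as:seq}--\ref{as:risk}.
\begin{enumerate}[(a)]
\item For every estimator $\widehat\psi$ based on $2n$ observations, there is a model with constant $\Delta$ in which
\[
\E|\widehat\psi-\Delta|\ge\tfrac14\big[1\wedge\varepsilon\{1\vee T/\log(4n)\}\big].
\]
\item Suppose that, for some $\gamma\in(0,1]$ and both regimes, the training sample gives estimates with
\[
\E\Big\{S_T|\widehat\mu-\mu|+\sum_{t<T}S_t\TV(\widehat K_t,K_t)\Big\}\le n^{-\gamma},
\]
where the expectation is over that sample and an independent counterfactual history. Let $\widehat\psi$ be the plug-in midpoint from \eqref{eq:LR}, with $\beta=0$ and $\kappa^{-T}=n^{\gamma/2}$. Then
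\[
\E\dist(\widehat\psi,\W_\infty)\le\varepsilon\{1+2T/(\gamma\log n)\}+3n^{-\gamma/2}.
\]
\end{enumerate}
\end{theorem}

The models in (a) are Markov chains with at most $\lceil1/\varepsilon\rceil+1$ states. In any class that contains them and satisfies the condition in (b), the minimax rate is therefore $1\wedge\varepsilon(1+T/\log n)$ once $n\ge\varepsilon^{-2/\gamma}$, up to a factor depending on $\gamma$.

\section{Discussion}\label{sec:disc}

Whether longitudinal positivity violations accumulate depends on the causal model. Under sequential randomization alone they do, for every mechanism-relevant estimand. With independent errors they need not, provided one trims on prognosis. Rank trimming also eases the tradeoff described by \citet{source}: the same number is an average of individual effects and a contrast that a trial could measure. Taking $S_t$ to include survival, Proposition~\ref{prop:robust}(b) and Theorem~\ref{thm:gradual} apply to weighted effects among always-survivors, without monotonicity.

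The limitations are those exposed by the lower bounds. Some assumption beyond sequential randomization is needed, and ours excludes a persistent unmeasured frailty. At a fixed $\varepsilon$, exact point identification is impossible in the worst case. In finite samples, the worst-case gain over bounds on the average effect is at most logarithmic in $n$, so large gains require structure such as gradual prognosis. We have not studied the estimator empirically. Choosing $\alpha$ from the data and allowing latent frailty are natural next steps.

\begin{thebibliography}{99}\small
\bibitem[Backhoff et~al.(2017)]{backhoff} J.~Backhoff, M.~Beiglb\"ock, Y.~Lin, and A.~Zalashko. Causal transport in discrete time and applications. \emph{SIAM J. Optim.}, 27, 2017.
\bibitem[Bruns-Smith and Zhou(2023)]{bz} D.~Bruns-Smith and A.~Zhou. Robust fitted-Q-evaluation and iteration under sequentially exogenous unobserved confounders. arXiv:2302.00662, 2023.
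\bibitem[Crump et~al.(2009)]{crump} R.~Crump, V.~J. Hotz, G.~Imbens, and O.~Mitnik. Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96, 2009.
\bibitem[Dawid et~al.(2024)]{dawid} A.~P. Dawid, M.~Humphreys, and M.~Musio. Bounding causes of effects with mediators. \emph{Sociol. Methods Res.}, 53, 2024.
\bibitem[de~Castro and Galvao(2019)]{dcg} L.~de~Castro and A.~Galvao. Dynamic quantile models of rational behavior. \emph{Econometrica}, 87, 2019.
\bibitem[D\'iaz et~al.(2023)]{diaz} I.~D\'iaz, N.~Williams, K.~Hoffman, and E.~Schenck. Nonparametric causal effects based on longitudinal modified treatment policies. \emph{JASA}, 118, 2023.
\bibitem[Dorn et~al.(2025)]{dorn} J.~Dorn, K.~Guo, and N.~Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. \emph{JASA}, 120, 2025.
\bibitem[Hess et~al.(2025)]{hess} K.~Hess, D.~Frauen, M.~van~der Schaar, and S.~Feuerriegel. Overlap-weighted orthogonal meta-learner for treatment effect estimation over time. arXiv:2510.19643, 2025.
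\bibitem[Horowitz and Manski(1995)]{hm} J.~Horowitz and C.~Manski. Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63, 1995.
\bibitem[Kennedy(2019)]{kennedy} E.~Kennedy. Nonparametric causal effects based on incremental propensity score interventions. \emph{JASA}, 114, 2019.
\bibitem[Koo et~al.(2026)]{koo} T.~Koo, E.~Stuart, K.~Rudolph, and C.~Miles. Causal effects of modified treatment policies under positivity violations: partial identification and inference. arXiv:2608.23971, 2026.
\bibitem[Lee(2009)]{lee} D.~Lee. Training, wages, and sample selection: estimating sharp bounds on treatment effects. \emph{Rev. Econ. Stud.}, 76, 2009.
\bibitem[Li et~al.(2018)]{li} F.~Li, K.~L. Morgan, and A.~Zaslavsky. Balancing covariates via propensity score weighting. \emph{JASA}, 113, 2018.
\bibitem[Manski(1990)]{manski} C.~Manski. Nonparametric bounds on treatment effects. \emph{Am. Econ. Rev.}, 80, 1990.
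\bibitem[McClean and D\'iaz(2025)]{source} A.~McClean and I.~D\'iaz. Propensity score weighting across counterfactual worlds: longitudinal effects under positivity violations. arXiv:2507.10774, 2025.
\bibitem[McClean et~al.(2025)]{flip} A.~McClean, A.~Levis, N.~Williams, and I.~D\'iaz. Longitudinal weighted and trimmed treatment effects with flip interventions. arXiv:2506.09188, 2025.
\bibitem[Ohnishi(2026)]{ohnishi} Y.~Ohnishi. Sharp bounds for population and principal effects under latent sequential ignorability. arXiv:2610.14330, 2026.
\bibitem[Pearl(2009)]{pearl} J.~Pearl. \emph{Causality}. Cambridge University Press, 2nd edition, 2009.
\bibitem[Richardson and Robins(2013)]{rr} T.~Richardson and J.~Robins. Single world intervention graphs (SWIGs). CSSS Working Paper 128, University of Washington, 2013.
\bibitem[Rockafellar and Uryasev(2000)]{ru} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2, 2000.
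\bibitem[R\"uschendorf(2009)]{rusch} L.~R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference}, 139, 2009.
\bibitem[Ruszczy\'nski(2010)]{rusz} A.~Ruszczy\'nski. Risk-averse dynamic programming for Markov decision processes. \emph{Math. Program.}, 125, 2010.
\bibitem[Susmann et~al.(2025)]{susmann} H.~Susmann, A.~McClean, and I.~D\'iaz. Non-overlap average treatment effect bounds. arXiv:2509.20206, 2025.
\bibitem[Tchetgen~Tchetgen(2014)]{tt14} E.~Tchetgen~Tchetgen. Identification and estimation of survivor average causal effects. \emph{Stat. Med.}, 33, 2014.
\bibitem[Tchetgen~Tchetgen et~al.(2012)]{tt12} E.~Tchetgen~Tchetgen, M.~Glymour, I.~Shpitser, and J.~Weuve. To weight or not to weight? On the relation between inverse-probability weighting and principal stratification for truncation by death. \emph{Epidemiology}, 23, 2012.
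\bibitem[Zaidi et~al.(2019)]{zaidi} J.~Zaidi, E.~Tchetgen~Tchetgen, and T.~VanderWeele. Quantifying and detecting individual level `always survivor' causal effects under `truncation by death' and censoring through time. arXiv:1905.11300, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

Conditional quantiles and ranks are taken under regular conditional distributions, so they are jointly measurable in the history and in $(u,\lambda)$. Relations between random variables hold almost surely for each fixed $u$, which suffices for integration over $u$. We repeatedly use that $q_s$ and $\tau_u$ are monotone and commute with adding a constant.

\section{Proofs for Section~\ref{sec:effect}}

\begin{lemma}\label{lem:shift}
\begin{enumerate}[(a)]
\item Suppose $\P(\xi>\xi')\le\eta$, or the laws of $\xi$ and $\xi'$ are within $\eta$ in total variation. Then $q_s(\xi)\le q_{s+\eta}(\xi')$ for $0<s<1-\eta$, and $\tau_u(\xi)\le\tau_{u+\eta}(\xi')$ for $0\le u\le\alpha-\eta$.
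\item Let $f_1,f_2:I\to[0,1]$ be measurable, with $f_1(u)\le f_2(u+\eta)$ whenever $u,u+\eta\in I$. Then $\int_I(f_1-f_2)\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Either hypothesis in (a) gives $\P(\xi\le y)\ge\P(\xi'\le y)-\eta$. At $y=q_{s+\eta}(\xi')$ the right side is at least $s$. This proves the first claim, and integrating over $s$ proves the second. Part (b) is trivial if $\eta\ge|I|$. Otherwise, the top subinterval of length $\eta$ contributes at most $\eta$ to $\int_If_1$, and the rest contributes at most $\int_If_2$.
\end{proof}

\begin{lemma}\label{lem:onestep}
For bounded $\xi,\xi'$, let $\xi_\lambda=\lambda\xi+(1-\lambda)\xi'$ and
\[
\omega=\kappa^{-1}\int_0^1\P\{u<\rk(\xi_\lambda)\le u+\kappa\mid\xi,\xi'\}\,d\lambda .
\]
Then $0\le\omega\le1/\kappa$, $\E\omega=1$, and $\tau_u(\xi)-\tau_u(\xi')=\E\{\omega(\xi-\xi')\}$.
\end{lemma}

\begin{proof}
The bounds are immediate, and $\E\omega=1$ because ranks are uniform. Fix $v\in[0,1]$. Let $C(\lambda)=\int_v^1q_s(\xi_\lambda)ds$ and $B_\lambda=\{\rk(\xi_\lambda)>v\}$. Among events $B$ of probability $1-v$, the quantity $\E(\xi_\lambda\one_B)$ is maximized by the upper tail $B_\lambda$, with value $C(\lambda)$. Hence
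\[
C(\lambda_2)\ge\E(\xi_{\lambda_2}\one_{B_{\lambda_1}})=C(\lambda_1)+(\lambda_2-\lambda_1)\E\{(\xi-\xi')\one_{B_{\lambda_1}}\}.
\]
So $C$ is convex, with bounded subgradient $\E\{(\xi-\xi')\one_{B_\lambda}\}$ at $\lambda$. It follows that
\[
\int_v^1\{q_s(\xi)-q_s(\xi')\}ds=C(1)-C(0)=\int_0^1\E\{(\xi-\xi')\one_{B_\lambda}\}\,d\lambda .
\]
Subtract the case $v=u+\kappa$ from the case $v=u$ and divide by $\kappa$.
\end{proof}

\subsection{Theorem~\ref{thm:rep}}

\begin{proof}
By \eqref{eq:bicausal}, $V_{t-1}^u=\tau_u(V_t^u\mid\F_{t-1})$, and likewise for $\oa'$. Lemma~\ref{lem:onestep}, applied conditionally on $\F_{t-1}$, gives
\[
V_{t-1}^u-V_{t-1}^{\prime u}=\E\{\omega_t^u(V_t^u-V_t^{\prime u})\mid\F_{t-1}\},\qquad\E(\omega_t^u\mid\F_{t-1})=1,
\]
where $\omega_t^u\in[0,1/\kappa]$ is $\F_t$-measurable. Also $V_T^u-V_T^{\prime u}=\E(\Delta\mid\F_T)$ by \eqref{eq:bicausal}. Iterating yields $V_0^u-V_0^{\prime u}=\E(\Delta\prod_t\omega_t^u\mid X_0)$ and $\E(\prod_t\omega_t^u\mid X_0)=1$. Now average over $u$ and $X_0$.
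\end{proof}

\subsection{Proposition~\ref{prop:robust}}

\begin{proof}
Let $\Q\ll\P$ be a probability measure that agrees with $\P$ on $X_0$. Suppose that, for $t<T$ and $\Q$-almost surely, the $\Q$-law of $X_{t+1}(\oa)$ given $\F_t$ is within $\eta$ of its $\P$-law given $\oX_t(\oa)$, and likewise for $\oa'$. Define $\widetilde V_T^u=V_T^u$, which does not depend on $u$, and $\widetilde V_t^u=\tau_u^\Q(\widetilde V_{t+1}^u\mid\F_t)$.

We claim that $\widetilde V_t^u\le V_t^{u+\eta}$ and $V_t^u\le\widetilde V_t^{u+\eta}$ whenever $u+\eta\le\alpha$. Both hold at $t=T$. If they hold at $t+1$, then monotonicity and Lemma~\ref{lem:shift}(a) give
\[
\widetilde V_t^u\le\tau_u^\Q(V_{t+1}^{u+\eta}\mid\F_t)\le V_t^{u+\eta},\qquad
V_t^u\le\tau_{u+\eta}^\Q(V_{t+1}^u\mid\F_t)\le\widetilde V_t^{u+\eta}.
\]
By Lemma~\ref{lem:shift}(b), replacing $V$ by $\widetilde V$ changes each of $\theta(\oa)$ and $\theta(\oa')$ by at most $\eta/|I|$. The proof of Theorem~\ref{thm:rep}, applied to $\widetilde V$ under $\Q$, gives an $\F_T$-measurable $\widetilde W\in[0,\kappa^{-T}]$ with $\E_\Q\widetilde W=1$ and
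\begin{equation}\label{eq:Q}
\big|\psi-\E_\Q\{\widetilde W(V_T-V_T')\}\big|\le2\eta/|I|.
\end{equation}

For (a), take $\Q=\P$ and note that $|V_T-V_T'-\E(\Delta\mid\F_T)|\le2\eta$.

For (b), equation \eqref{eq:bicausal}, Lemma~\ref{lem:id} and Assumption~\ref{as:risk} give $\P(S_{t+1}S_{t+1}'=1\mid\F_t)\ge1-2\varepsilon$ on $\{S_tS_t'=1\}$. The partial products in \eqref{eq:Wstar} therefore form a martingale with mean one, and $W^*\le S_TS_T'(1-2\varepsilon)^{-T}$. Let $d\Q=W^*d\P$. Each $\Q$-transition is the $\P$-transition conditioned on $S_{t+1}S_{t+1}'=1$, so we may take $\eta=2\varepsilon$. Since $W^*$ is $\F_T$-measurable, $\E_\Q(\Delta\mid\F_T)=V_T-V_T'$. Thus \eqref{eq:Q} gives the claim with $W=\widetilde WW^*$.
\end{proof}

\section{Proofs for Section~\ref{sec:id}}

\subsection{Lemma~\ref{lem:id}}

\begin{proof}
On $\{\oA_{t-1}=\oa_{t-1}\}$ we have $\oX_t=\oX_t(\oa)$, and $f$ is a function of $H_t$, $(U_{X,s})_{s>t}$ and $U_Y$. Since $A_t$ is a function of $(H_t,U_{A,t})$, Assumption~\ref{as:seq} gives
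\[
\E\{f\,\one(\oA_t=\oa_t)\}=\E\{f\pi_t\,\one(\oA_{t-1}=\oa_{t-1})\}.
\]
Repeating the argument with $f\pi_t$ in place of $f$, and so on, proves the identity. The factor $\prod_{s\le t}\pi_s$ depends only on $\oX_t(\oa)$. Where it is positive, conditioning further on $\oA_t=\oa_t$ therefore leaves the law of $X_{t+1}(\oa)$ given $\oX_t(\oa)$ unchanged. Finally, $X_{t+1}(\oa)=X_{t+1}$ on $\{\oA_t=\oa_t\}$, including the case $X_{T+1}=Y$.
\end{proof}

\subsection{Theorem~\ref{thm:id}}

\begin{proof}
\textbf{Validity.} We show $L_t^u\le V_t^u\le R_t^u$ by backward induction. On $\{S_t=0\}$ the bounds are $0$ and $1$. On $\{S_t=1\}$ the claim follows from Lemma~\ref{lem:id} and monotonicity.

\textbf{Sharpness.} Take any model that satisfies the maintained assumptions and generates the observed law. Redefine $f_Y$ to equal $y$ when $\oA_T=\oa$ and $S_T=0$, and to equal $y'$ when $\oA_T=\oa'$ and $S_T'=0$. These two events are disjoint and have observed probability zero. The observed law and the assumptions are therefore unchanged. Because $S_t=0$ implies $S_T=0$, the new model has $V_t^u=y$ on $\{S_t=0\}$. So $y=0$ gives $V=L$, and $y=1$ gives $V=R$. Moreover, $\theta(\oa)$ is $1$-Lipschitz in $y$. The same holds for $y'$, so $\psi$ takes every value in $[\psi_L,\psi_R]$ as $(y,y')$ ranges over $[0,1]^2$.

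\textbf{Width.} We prove \eqref{eq:interlace} by backward induction. At $t=T$ both sides equal $\mu$. Suppose it holds at $t+1$, and fix a history with $S_t=1$. Then $R_{t+1}^u>L_{t+1}^{u+\varepsilon}$ only if $S_{t+1}=0$, which has $K_t$-probability at most $\varepsilon$. By Lemma~\ref{lem:shift}(a), applied under $K_t$,
\[
R_t^u=\tau_u(R_{t+1}^u)\le\tau_{u+\varepsilon}(L_{t+1}^{u+\varepsilon})=L_t^{u+\varepsilon}.
\]
Since $S_0=1$, Lemma~\ref{lem:shift}(b) applies to $f_1(u)=\E R_0^u$ and $f_2(u)=\E L_0^u$. It gives $\theta_R(\oa)-\theta_L(\oa)\le\varepsilon/|I|$. Add the same bound for $\oa'$.
\end{proof}

\subsection{Theorem~\ref{thm:gradual}}

\begin{proof}
Let $N$ denote either $L^u$ or $R^u$, with $u\in I$. We show by backward induction that $|N_t-m_t|\le(T-t)\alpha\delta/\kappa$ on $\{S_t=1\}$. This holds at $t=T$. Suppose the bound at $t+1$ is $b$, and fix a history with $S_t=1$. Let $h=K_t(S_{t+1}=0)\le\varepsilon$, and let $\xi$ have the law of $m_{t+1}-m_t$ under $K_t$ given $S_{t+1}=1$. Then $\E\xi=0$ and $|\xi|\le\delta$. Since $K_t(N_{t+1}\le m_t+b+y)\ge(1-h)\P(\xi\le y)$,
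\[
q_s(N_{t+1})\le m_t+b+q_{s/(1-h)}(\xi),\qquad0<s<1-h .
\]
The last term integrates to zero over $(0,1-h)$. Because $\beta=\varepsilon$, this interval contains $(u,u+\kappa)$, and the part outside the window has length at most $\alpha$. Hence $N_t\le m_t+b+\alpha\delta/\kappa$. The lower bound follows by changing signs, since $-\tau_u(N_{t+1})=\tau_{\alpha-u}(-N_{t+1})$ and $\alpha-u\in I$. As $\alpha/\kappa\le8\varepsilon$, adding the errors for the two regimes gives $16T\varepsilon\delta$.

Next let $d\Q=W^*d\P$, a probability measure by the proof of Proposition~\ref{prop:robust}. On $\{S_tS_t'=1\}$, equation \eqref{eq:bicausal} and Lemma~\ref{lem:id} give $\E\{S_{t+1}(m_{t+1}-m_t)\mid\F_t\}=0$. Therefore
\[
|\E_\Q(m_{t+1}-m_t\mid\F_t)|=\frac{|\E\{S_{t+1}(1-S_{t+1}')(m_{t+1}-m_t)\mid\F_t\}|}{\P(S_{t+1}S_{t+1}'=1\mid\F_t)}\le\frac{\varepsilon\delta}{1-2\varepsilon}.
\]
Also $\E\{W^*Y(\oa)\}=\E_\Q m_T$ and $\E_\Q m_0=\E m_0$. Summing over visits and regimes gives the bound $2T\varepsilon\delta/(1-2\varepsilon)\le3T\varepsilon\delta$.
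\end{proof}

\section{Proofs for Section~\ref{sec:opt}}

In every construction below, $X_0$ is constant and $A_0$ is an independent fair coin. For $t\ge1$, $A_t$ follows the regime that begins with $A_0$, unless $X_t$ lies in a specified \emph{violation set}. In that case $A_t$ takes the opposite value. Assumption~\ref{as:seq} then holds, and a subject who enters the violation set has $\oA_T\notin\{\oa,\oa'\}$. The \emph{mirror} of a model is obtained by exchanging $\oa$ and $\oa'$ in its definition.

\subsection{Theorem~\ref{thm:gap}}

\begin{proof}
\textbf{Upper bound in (a).} Let $k=\lceil1/c\rceil$. Since $(k-1)c<1$, there are levels $s_1<\dots<s_k$ in $(0,1)$ with spacing $c$. The average over $j$ of $q_{s_j}\{Y(\oa)\}-q_{s_j}\{Y(\oa')\}$ lies in the closure of $\W_\infty$, because quantiles are monotone and commute with adding constants. Each $q_{s_j}\{Y(\oa)\}$ lies between
\[
L_j=q_{s_j}\{S_TY(\oa)\}\quad\text{and}\quad R_j=q_{s_j}\{S_TY(\oa)+1-S_T\}.
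\]
These are identified by inverse weighting in Lemma~\ref{lem:id}. That lemma and Assumption~\ref{as:risk} also give $\P(S_T=0)\le c$ along $\oX_T(\oa)$. So $R_j\le L_{j+1}$ by Lemma~\ref{lem:shift}(a), and $\sum_j(R_j-L_j)\le1$. The averaged contrast thus lies in an identified interval of length at most $2/k$, whose midpoint has error at most $1/k$.

\textbf{Upper bound in (b).} Let $k=\lceil1/\varepsilon\rceil$ and choose $k$ levels $s_j$ in $(0,1)$ with spacing $\varepsilon$. Use $q_{s_j}$ in place of $\tau_u$ in \eqref{eq:V} and \eqref{eq:LR}. If $b_1\le\Delta\le b_2$ almost surely, then \eqref{eq:bicausal} and backward induction give $b_1\le V_t^{s_j}-V_t^{\prime s_j}\le b_2$. So $k^{-1}\sum_j\E(V_0^{s_j}-V_0^{\prime s_j})$ lies in the closure of $\W_\infty$. The proof of Theorem~\ref{thm:id}, with the quantile form of Lemma~\ref{lem:shift}(a), gives $L_0^{s_j}\le V_0^{s_j}\le R_0^{s_j}$ and $R_0^{s_j}\le L_0^{s_{j+1}}$. The midpoint again has error at most $1/k$.

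\textbf{Upper bound in (c).} Theorems~\ref{thm:rep} and~\ref{thm:id}, with $\kappa=M^{-1/T}$ and $\beta=0$, give the bound $\Gamma$. The zero functional gives the bound $1$.

\textbf{Lower bounds in (b) and (c).} Fix $p\in(0,1]$ and let $k=\lceil p/\varepsilon\rceil$. The covariate takes values in $\{\star,0,1,\dots,k-1\}$, starts at $\star$, and has violation set $\{0\}$. The errors $U_{X,1},\dots,U_{X,T}$ are independent. Each equals $\star$ with probability $1-p$ and each other value with probability $p/k$. Let $J$ be the first error that differs from $\star$, if there is one. At that visit the covariate moves to
\[
\{J+\one(A_0=a_0)\}\bmod k
\]
and stays there. The outcome is $0$ if $X_T=\star$, $\one(\oA_T=\oa)$ if $X_T=0$, and $X_T/k$ otherwise.

Assumption~\ref{as:ind} holds, and the per-visit risk is at most $p/k\le\varepsilon$. If $J$ exists, then $Y(\oa)=(J+1)/k$ and $Y(\oa')=J/k$. Thus $\Delta=1/k$, except on an event of probability $(1-p)^T$ where $\Delta=0$. In the mirror, $\Delta$ has the opposite sign. The two models have the same observed law: the state entered is uniform given $A_0$ and the entry time, and the observed outcome in state $0$ is always $0$.

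Let $b=\{1-M(1-p)^T\}/k$, read as $1/k$ when $p=1$. Every element of $\W_M$ is at least $b$ in the first model and at most $-b$ in the mirror. Any functional takes the same value in both, so $G_{\rm ind}(M)\ge b$. Taking $p=1$ proves (b).

For (c), fix $C>1$ and take $p=1-(CM)^{-1/T}$. Concavity of $x\mapsto1-e^{-x}$ gives $p\le(1-M^{-1/T})(1+\log C/\log M)$. Since $k\le1+p/\varepsilon$,
\[
G_{\rm ind}(M)\ge\Big(1-\frac1C\Big)\frac{\Gamma}{\Gamma+1+\log C/\log M}.
\]
The choice $C=2$ gives $(1\wedge\Gamma)/6$. The choice $C=\log M$, for large $M$, gives the limit.

\textbf{Lower bound in (a).} Let $k=\lceil1/c\rceil$. Let $J$ be uniform on $\{0,\dots,k-1\}$, and let $\sigma$ be independent of $J$ with $\P(\sigma=t)=\varepsilon(1-\varepsilon)^{t-1}/c$ for $1\le t\le T$. Set $U_{X,1}=\dots=U_{X,T}=U_Y=(J,\sigma)$. With $\widetilde J=\{J+\one(A_0=a_0)\}\bmod k$, let $X_t=\one(\widetilde J=0,\sigma\le t)$, with violation set $\{1\}$. The outcome is $\one(\oA_T=\oa)$ if $\widetilde J=0$ and $\widetilde J/k$ otherwise. Because $1/k\le c$, the risk at visit $t$ is
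\[
\frac{\P(\sigma=t)/k}{1-\P(\sigma<t)/k}\le\frac{c\,\P(\sigma=t)}{1-c\,\P(\sigma<t)}=\varepsilon .
\]
Here $\Delta\equiv1/k$, while $\Delta\equiv-1/k$ in the mirror. In both models the observed data are the same function of $(A_0,\widetilde J,\sigma)$, and this triple has the same law. Hence $G_{\rm seq}(\infty)\ge1/k$.
\end{proof}

\subsection{Proposition~\ref{prop:linear}}

\begin{proof}
Let $U_{X,1},\dots,U_{X,T}$ be independent and uniform on $[0,1)$, and fix $z\in[0,1)^T$. Set $X_t=\{U_{X,t}+z_t\one(A_0=a_0')\}\bmod1$, with violation set $[0,\varepsilon)$. The law of $(\oX_T,\oA_T)$ does not depend on $z$. Let
\[
Y=\one\big[\{X_t+z_t\one(A_0=a_0)\}\bmod1<\varepsilon\text{ for some }t\ge1\big].
\]
Assumptions~\ref{as:seq}--\ref{as:risk} hold. Under either regime, the quantity compared with $\varepsilon$ is $(U_{X,t}+z_t)\bmod1$, so $\Delta\equiv0$. A subject with $\oA_T=\oa'$ never entered the violation set, and so has $Y=0$. For a subject with $\oA_T=\oa$ and any fixed covariates, the average of $Y$ over uniform $z$ is $c$. By Fubini's theorem the contrast averages to $c$ over $z$, so it is at least $c$ for some $z$.
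\end{proof}

\section{Proofs for Section~\ref{sec:est}}

\subsection{Theorem~\ref{thm:clt}}

\begin{proof}
Condition on the training sample. We suppress $u$, as all bounds are uniform in it, and write $K_tf$ for the mean of $f$ under $K_t$. Let
\[
d_t=\widehat L_t-L_t,\qquad j_t=\dot g(\widehat L_t;\widehat\nu_{t-1}),\qquad b_t=S_t\{\E(\widehat D_{t+1}\mid\oX_t,\oA_t=\oa_t)-\widehat L_t\}.
\]
Then $b_T=-d_T$, and $d_t=0$ on $\{S_t=0\}$. For real $x,x'$,
\begin{equation}\label{eq:hinge}
|x_+-x_+'-\one(x>0)(x-x')|\le|x-x'|\,\one(|x|\vee|x'|\le|x-x'|).
\end{equation}
Fix $t<T$ and a supported history. Apply \eqref{eq:hinge} with $x=\widehat L_{t+1}-\widehat\nu_{t,i}$ and $x'=L_{t+1}-\widehat\nu_{t,i}$, for $i=1,2$. Its right side is at most $e_n\one(|L_{t+1}-\nu_{t,i}|\le2e_n)$, so condition (ii) gives
\[
K_t\,g(\widehat L_{t+1};\widehat\nu_t)=K_t\,g(L_{t+1};\widehat\nu_t)+K_t(j_{t+1}d_{t+1})+O(e_n^2).
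\]
Next apply \eqref{eq:hinge} with $x=L_{t+1}-\nu_{t,i}$ and the same $x'$. Condition (ii) excludes atoms at the two quantiles, so $L_{t+1}$ exceeds them with probabilities $1-u$ and $1-u-\kappa$. The terms linear in $\widehat\nu_t-\nu_t$ therefore cancel, and $K_t\,g(L_{t+1};\widehat\nu_t)=L_t+O(e_n^2)$. Combining the two steps,
\begin{equation}\label{eq:b}
b_t=S_tK_t(j_{t+1}d_{t+1})-d_t+O(e_n^2).
\end{equation}

By Lemma~\ref{lem:id}, the bias of the integrand of $\widehat\varphi$ for $\E L_0$ is
\[
\E d_0+\sum_{t=0}^T\E\Big(b_t\prod_{s=0}^t\frac{\pi_s}{\widehat\pi_s}\prod_{s=1}^tj_s\Big),
\]
with expectations over $\oX_T(\oa)$. Since $b_t=O(e_n)$, condition (i) lets us replace the propensity ratios by one at a cost of $O\{e_n\sum_s\|S_s(\widehat\pi_s-\pi_s)\|\}$. By \eqref{eq:b}, the remaining expression telescopes to $O(e_n^2)$. Conditions (iii) and (iv) then give $\P\widehat\varphi-\theta_L=o_\P(n^{-1/2})$. The same calculation at the true nuisance functions gives $\P\varphi=\theta_L$.

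All factors in $\widehat\varphi$ are bounded. On supported histories, $j_t$ differs from $\dot g(L_t;\nu_{t-1})$ only if $|L_t-\nu_{t-1,i}|\le2e_n$ for some $i$, which has probability $O(e_n)$. The other factors converge by (i), (iii) and (iv). So $\widehat\varphi\to\varphi$ in $L_2(\P)$ in probability. Chebyshev's inequality gives $(\P_n-\P)(\widehat\varphi-\varphi)=o_\P(n^{-1/2})$, which completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:minimax}}

\begin{proof}
For (a), take the chain from the proof of Theorem~\ref{thm:gap}(c), with $(1-p)^T=1/(4n)$. Change the outcome in state $\star$ to $\one(A_0=a_0)/k$. Then $\Delta\equiv1/k$, and $\Delta\equiv-1/k$ in the mirror. The observed laws differ only on $\{X_T=\star\}$, so the laws of $2n$ observations are within $1/2$ in total variation. Since $|\widehat\psi-1/k|+|\widehat\psi+1/k|\ge2/k$, the two risks sum to at least $1/k$. The larger is at least $1/(2k)\ge\{1\wedge(\varepsilon/p)\}/4$. Finally, $p\le1\wedge\{\log(4n)/T\}$.

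For (b), we may assume $\widehat\mu\in[0,1]$. Note that $|\tau_u(\xi)-\tau_u(\xi')|\le\kappa^{-1}\int_0^1|q_s(\xi)-q_s(\xi')|ds$. The integral is the $1$-Wasserstein distance, which is at most $\E|\xi-\xi'|$ under any coupling. Hence
\[
|\widehat L_t^u-L_t^u|\le\kappa^{-1}S_t\{\TV(\widehat K_t,K_t)+K_t|\widehat L_{t+1}^u-L_{t+1}^u|\}.
\]
Iterating gives $\E|\widehat L_0^u-L_0^u|\le\kappa^{-T}n^{-\gamma}=n^{-\gamma/2}$, and the same holds for $R$ and for $\oa'$. These errors move the midpoint by at most $2n^{-\gamma/2}$ in expectation. Averaging over $X_0$ in the evaluation sample adds at most $n^{-1/2}\le n^{-\gamma/2}$. By Theorems~\ref{thm:rep} and~\ref{thm:id}, the true midpoint is within $\varepsilon/(1-\kappa)$ of $\W_\infty$. The result follows from $1/(1-e^{-x})\le1+1/x$ with $x=\gamma\log n/(2T)$.
\end{proof}

\end{document}
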